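\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator{\sr}{signrk}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\edim}{Edim}
\DeclareMathOperator{\LR}{\textnormal{\textsc{lr}}}
\DeclareMathOperator{\VC}{\textnormal{\textsc{vc}}}
\newcommand{\smax}{s_{\max}}
\newcommand{\smin}{s_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Few}{\mathsf{Few}}

\title{Sign-Rank and Star Numbers: Examples and Matching Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

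\begin{document}
\maketitle

\begin{abstract}
The star number of a concept class is the largest number of points on which the labels of one concept can be flipped one at a time within the class. Blondal, Hatami, Hatami, Lalov, and Tretiak recently proved that a class with star number $s$ has sign-rank at most $2^{2^{O(s\log s)}}$. We determine how far this can be improved: the largest possible sign-rank is $2^{\Theta(s)}$. The same answer holds for the eluder dimension.

We then take into account the minimum star number $m$, which bounds list replicability. We construct classes of sign-rank $s^{\Omega(m)}$ whenever $2\le m\le s^{1-\eps}$, and we prove a matching upper bound of $s^{O(m)}$. Thus, for bounded $m$, sign-rank is polynomial in the star number, and the optimal degree is linear in $m$.
\end{abstract}

\section{Introduction}

This paper compares a geometric measure of a finite concept class, its sign-rank, with two combinatorial measures, its maximum and minimum star numbers. We give examples that limit any bound on the first in terms of the other two, and we prove upper bounds that reach these limits up to constant factors in the exponent.

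\paragraph{Sign-rank.}
We identify a finite concept class with a matrix $A$ with entries in $\{\pm1\}$, whose rows are the concepts and whose columns are the points. All classes in this paper are total. The \emph{sign-rank} $\sr(A)$ is the least rank of a real matrix whose entries are nonzero and have the signs prescribed by $A$. Up to an additive constant, its logarithm is the unbounded-error communication complexity of $A$~\cite{PS86}.

\paragraph{Star numbers.}
Let $h$ be any labelling of the columns by signs. A \emph{star of size $j$ centered at $h$} consists of columns $y_1,\dots,y_j$ and rows $x_0,\dots,x_j$ such that, on these columns, $x_0$ equals $h$, and each $x_i$ with $i\ge1$ differs from $h$ at $y_i$ only. Let $s_h(A)$ be the largest size of such a star, and put
\[
\smax(A)=\max_h s_h(A),\qquad \smin(A)=\min_h s_h(A).
\]
The first quantity is the star number of Hanneke and Yang~\cite{HY15}, which governs the label complexity of active learning. The second was introduced by Hanneke~\cite{Han24}. They satisfy
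\[
\VC(A)\le\smin(A)\le\smax(A)\le\edim(A).
\]
Here the \emph{eluder dimension} $\edim(A)$ is the largest $j$ for which there are columns $y_1,\dots,y_j$ and rows $x_0,\dots,x_j$ such that, for each $i\ge1$, the first disagreement of $x_i$ with $x_0$ along this sequence of columns is at $y_i$.

\paragraph{Connection to sign-rank.}
Li, Kamath, Foster, and Srebro~\cite{LKFS22} used parities to show that sign-rank can be exponential in the eluder dimension, and asked whether it can be unbounded when $\smax$ is bounded. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT26} answered this in the negative, using a partition theorem of Atminas~\cite{Atm22}. They also bounded the list replicability number $\LR$ by the other star number:
\begin{equation}\label{eq:known}
\sr(A)\le 2^{2^{O(\smax\log\smax)}},\qquad \LR(A)\le 11\smin+1 .
\end{equation}
This leaves the worst-case sign-rank somewhere between one exponential and two. It also leaves open what a small value of $\smin$ does for sign-rank.

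\subsection{Our results}

Let $R(s,m)$ be the largest sign-rank of a matrix with $\smax\le s$ and $\smin\le m$, and let $R(s)=R(s,s)$.

\begin{theorem}[Sign-rank versus star numbers]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] $R(s)=2^{\Theta(s)}$.
\item[(ii)] For every $\eps>0$, all sufficiently large $s$, and all $2\le m\le s^{1-\eps}$, we have $R(s,m)=s^{\Theta_\eps(m)}$.
\item[(iii)] For each fixed $m\ge3$, as $s\to\infty$,
\[
s^{m/2-1-o(1)}\le R(s,m)\le O(s^{2m}).
\]
\end{enumerate}
\end{theorem}

The lower bound in (i) is the known parity example. To our knowledge, the other bounds are new. The condition $m\ge2$ is necessary, since classes of VC dimension one have sign-rank at most three~\cite{AMY16}.

\subsubsection{Classes with small stars and large sign-rank.}

Our first examples are sparse random matrices.

\begin{theorem}[Random examples]\label{thm:random}
For every integer $m\ge3$ and real $q\ge2$, there is a sign matrix $A$ with
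\[
\smin(A)\le m,\qquad \smax(A)\le 3mq\ln q,\qquad \sr(A)\ge\frac{q^{m/2-1}}{16\,m\ln q}.
\]
\end{theorem}

By~\eqref{eq:known}, these classes have $\LR(A)\le11m+1$. So the separation of list replicability from sign-rank proved in~\cite{BHHLT26} survives any fixed polynomial factor in the star number: there are no function $g$ and constant $C$ with $\sr\le g(\LR)\cdot(\smax+1)^C$.

That separation was obtained from projective planes. Projective spaces in characteristic two give an explicit form of Theorem~\ref{thm:random}, at the price of a factor $\log m$ in the exponent. They also cover the case $m=2$.

\begin{theorem}[Explicit examples]\label{thm:explicit}
For integers $m,r\ge2$, the hyperplane--point incidence matrix $A$ of $\mathrm{PG}(m,2^r)$ satisfies
\[
\smin(A)\le m,\qquad \smax(A)\le(m+1)^r,\qquad \sr(A)\ge 2^{r(m-1)/2}.
\]
\end{theorem}

\subsubsection{The minimum star number controls the degree.}

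The next bound shows that the degree in Theorem~\ref{thm:random} has the right order.

\begin{theorem}[Polynomial bound]\label{thm:poly}
If $\smax(A)\le s$ and $\smin(A)\le m$, then
\[
\sr(A)\le 2\bigl(3(m+1)(s+1)^2\bigr)^m .
\]
\end{theorem}

\subsubsection{One exponential suffices.}

When $m$ is comparable to $s$, Theorem~\ref{thm:poly} gives $2^{O(s\log s)}$. Removing the logarithm takes a different argument, which proves a purely graph-theoretic statement.

A \emph{matching} in $A$ is a square submatrix that, after reordering, has $+1$ on the diagonal and $-1$ elsewhere. A \emph{co-matching} is a matching in $-A$. Let $\alpha(A)$ and $\beta(A)$ be the largest orders of a matching and of a co-matching, respectively. View the positive entries of $A$ as the edges of a bipartite graph, so that $\alpha(A)$ is its induced matching number. A \emph{chain graph} is a bipartite graph in which the neighborhoods on one side are nested. Let $\ch(A)$ be the least number of chain subgraphs, not necessarily induced, that cover all edges.

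\begin{theorem}[Exponential bound]\label{thm:exp}
Every sign matrix satisfies $\ch(A)\le 2^{36(\alpha(A)+\beta(A))}$. Consequently,
\[
\sr(A)\le 2^{72(\smax(A)+1)}+1 .
\]
\end{theorem}

In particular, every class of sign-rank $d$ contains a star of size $\Omega(\log d)$, where~\eqref{eq:known} guarantees only size $\Omega(\log\log d/\log\log\log d)$.

\begin{corollary}\label{cor:eluder}
The largest sign-rank of a class with eluder dimension at most $d$ is $2^{\Theta(d)}$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:eluder}]
For the parities on $\mathbb F_2^s$, the points in the definition of $\edim$ must be linearly independent. Hence $\smax\le\edim\le s$, while the sign-rank is at least $2^{s/2}$ by Forster's theorem~\cite{For02}. Together with Theorem~\ref{thm:exp}, this proves (i) and the corollary.

The upper bounds in (ii) and (iii) are Theorem~\ref{thm:poly}. For the lower bound in (iii), use Theorem~\ref{thm:random} with $q=s/(3m\ln s)$. For (ii) with $m\ge3$, use it with $q=s^{\eps/2}$. If $s$ is large, then $3mq\ln q\le s$ and $q^{3m/8-1}\ge q^{m/24}\ge16m\ln q$, so the sign-rank is at least $q^{m/8}=s^{\eps m/16}$. For $m=2$, use Theorem~\ref{thm:explicit} with $r=\lfloor\log_3s\rfloor$.
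\end{proof}

\subsection{Technical overview of Theorems~\ref{thm:poly} and~\ref{thm:exp}}

The star number is within a constant factor of $\alpha+\beta$, up to an additive constant, and both proofs are inductions on these two parameters. Following Atminas, we arrange the rows and columns in levels, so that the levels determine every entry except those between consecutive levels. The rectangles between consecutive levels are called \emph{slabs}. Each slab can be covered by $O(s)$ rectangles in which $\alpha$ or $\beta$ is smaller, unless it is a single column. Adding up sign-ranks over these rectangles already gives $2^{O(s\log s)}$.

\paragraph{Replacing sums by maxima.}
After negating some columns, $\beta\le m+1$. We can then afford a factor polynomial in $s$ whenever $\beta$ drops, but not even a factor of two whenever $\alpha$ drops. The main step shows that if the rows are split according to one column, then the sign-rank is at most the \emph{maximum} of the sign-ranks of the two parts, plus a term that involves only smaller $\beta$.

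\paragraph{Rounding a fractional cover.}
For the bound $2^{O(s)}$, we would like to cover each slab by a constant number of simpler rectangles. The minimax theorem gives a \emph{fractional} cover of constant weight, but the usual rounding loses a factor of the VC dimension. We avoid this loss by showing that, for any given set of rows and columns, the entries have few types over that set once we discard a part that is cheap to cover. This statement comes with a scale $t$. It follows from the Sauer--Shelah lemma when $t$ is large, and we deduce it at scale $t$ from the scales $2t$ and above. A downward induction reaches an absolute constant scale, at which the rounding loses only a constant.

\subsection{Related work}

\paragraph{Matchings and co-matchings.}
The closest results are~\eqref{eq:known} and the theorem behind it. Atminas~\cite{Atm22} partitions the rows and the columns into doubly exponentially many parts, in terms of $\alpha+\beta$, with a chain graph between any two parts. The levels in Lemma~\ref{lem:levels} are his chain template, and parts (c) and (d) of that lemma follow his induction step. We include a proof because we need part (b) as well. Li~\cite{Li26} showed that some monochromatic rectangle contains a $2^{-O(\alpha+\beta)}$ fraction of the rows and of the columns, and gave random and geometric constructions limiting this fraction. Large monochromatic rectangles do not bound sign-rank in general~\cite{HHPTZ22}.

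\paragraph{Cardinality bounds.}
Hanneke and Shaeiri~\cite{HS26} proved that a class of threshold dimension $t$ has at most $(1+\smax+t)^{O(\VC)}$ concepts. This bounds the sign-rank by $2^{O(d\log d)}$ for eluder dimension $d$, which Corollary~\ref{cor:eluder} improves. No cardinality bound holds in terms of the star number alone, as thresholds on a line show.

\paragraph{Techniques.}
The counting argument in Theorem~\ref{thm:random} is that of Alon, Frankl, and R\"odl~\cite{AFR85}. In Theorem~\ref{thm:explicit}, the sign-rank bound is due to Alon, Moran, and Yehudayoff~\cite{AMY16}, and the rank estimate in characteristic two is classical~\cite{MM68}. Reusing coordinates on disjoint blocks is familiar from sign-rank bounds for protocols with equality queries~\cite{HHPTZ22}. Covering a tournament by the neighborhoods of arcs on a path between a dominating and an absorbing set is an idea of Klingelhoefer and Newman~\cite{KN24}; Lemma~\ref{lem:arc} is a fractional, bipartite version. The repeated thinning in Lemma~\ref{lem:round} follows the standard construction of $\eps$-approximations~\cite{MWW93}.

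\subsection{Concluding remarks and open problems}

\paragraph{The remaining range.}
We have not optimized the constants, and we do not know the base of the exponential in $R(s)$. Our bounds on $\log R(s,m)$ also do not match when $m=s^{1-o(1)}$ and $m=o(s)$.

\begin{conjecture}
For $2\le m\le s$, we have $\log R(s,m)=\Theta(m\log(2s/m))$.
\end{conjecture}

\paragraph{VC dimension in the exponent?}
Since $\VC\le\smin$, Theorem~\ref{thm:random} shows that the following strengthening of Theorem~\ref{thm:poly} would have the optimal exponent, up to a constant factor.

\begin{problem}
Is $\sr(A)\le(\smax(A)+2)^{O(\VC(A))}$ for every sign matrix $A$?
\end{problem}

\section{Preliminaries}

A \emph{vertex} of $A$ is a row or a column. An \emph{entry} is a pair $e=(x,y)$ of a row and a column. A \emph{rectangle} is a product of a set of rows and a set of columns; we treat it both as a set of entries and as a submatrix. Write $\rho=\alpha+\beta$. All parameters of the empty rectangle are zero.

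\subsection{Stars and matchings}

Splitting a star according to the signs of its center gives a matching and a co-matching. Conversely, deleting one column from a matching or a co-matching leaves a star with a constant center. So, with $\mathbf 1$ the all-positive labelling,
\begin{equation}\label{eq:stars}
\smax\le\alpha+\beta,\qquad \alpha,\beta\le\smax+1,\qquad s_{\mathbf 1}\le\beta\le s_{\mathbf 1}+1 .
\end{equation}
A shattered set of columns or of rows has size at most $\alpha$. We use the Sauer--Shelah lemma in the following form: a family of sign patterns on at most $n$ coordinates that shatters no set of size $d+1$ has at most $(n+1)^d$ members.

\begin{lemma}[\cite{Atm22}]\label{lem:cover}
If every column in a set $Y$ has a $+1$ in some row of a set $X$, then the same holds for a subset of $X$ of size at most $\alpha(A)$. This remains true with rows and columns exchanged, and with $-1$ and $\beta$ in place of $+1$ and $\alpha$.
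\end{lemma}

\begin{proof}
Take a minimal such subset. Each of its rows is the only one with a $+1$ in some column of $Y$. These rows and columns form a matching.
\end{proof}

\subsection{Arcs and levels}

Make $A$ into a directed bipartite graph, with a \emph{positive arc} $x\to y$ if $A(x,y)=+1$ and a \emph{negative arc} $y\to x$ if $A(x,y)=-1$. For an entry $e=(x,y)$ and a vertex $u$, write $e\to u$ if $x\to u$ or $y\to u$. Otherwise $u\to x$ or $u\to y$, and we write $u\to e$.

\begin{definition}[Catching]
An arc $a=(u\to w)$ \emph{catches} an entry $e$ if $e\to u$ and $w\to e$. For a rectangle $B$, let $B_a$ be the set of entries of $B$ caught by $a$.
\end{definition}

If $a$ joins the row $x'$ and the column $y'$, then it catches $(x,y)$ exactly when $A(x,y')=A(x',y)=-A(x',y')$. Hence $B_a$ is a rectangle. Adding $x'$ and $y'$ extends every matching in $B_a$ if $a$ is positive, and every co-matching if $a$ is negative. Thus, for an arc $a$ of $B$,
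\begin{equation}\label{eq:drop}
\alpha(B_a)<\alpha(B)\ \text{ if $a$ is positive},\qquad
\beta(B_a)<\beta(B)\ \text{ if $a$ is negative}.
\end{equation}

For a rectangle $S$ and a column $p$ of $A$, let $S^{p,+}$ and $S^{p,-}$ be the two rectangles obtained by splitting the rows of $S$ according to their signs at $p$. If $p$ is a row, we split the columns instead.

\begin{lemma}[Levels]\label{lem:levels}
For every nonempty rectangle $B$ there is an integer-valued \emph{level function} $\lambda$ on its vertices, even on columns and odd on rows, with the following properties. Let $L_i=\lambda^{-1}(i)$, and let the \emph{slab} $S_i$ be the rectangle of entries between $L_i$ and $L_{i+1}$.
\begin{enumerate}
\item[(a)] Every arc $u\to w$ of $B$ has $\lambda(w)\le\lambda(u)+1$.
\end{enumerate}
Moreover, whenever $S_i$ is nonempty:
\begin{enumerate}
\item[(b)] Every vertex of $S_i$ reaches every other by a directed path in $B$ of length at most $7$.
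\item[(c)] If $i$ is even, then $S_i$ has a single column or is a union of at most $\alpha(B)$ rectangles, each with $\beta<\beta(B)$.
\item[(d)] If $i$ is odd, then $S_i$ is a union of at most $\beta(B)$ rectangles of the form $S_i^{p,-}$, with $p$ a vertex of $B$, each with $\alpha<\alpha(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $B$ is strongly connected. Let $z$ be a column with the fewest out-neighbors in $B$, and let $\lambda$ be the directed distance from $z$. Then (a) holds. By the choice of $z$,
\begin{equation}\label{eq:root}
\text{if a column $y$ differs from $z$ in $B$, then $y\to u\to z$ for some row $u$ of $B$.}
\end{equation}
If a row does not point to $z$, then each of its out-neighbors differs from $z$. So every row reaches $z$ within three steps, and every column within four.

For (b), let $u,w\in L_i\cup L_{i+1}$. If $i\le2$, going through $z$ takes at most $4+3$ steps. If $i\ge3$, let $w'$ be the vertex at level $\lambda(u)-3$ on a shortest path from $z$ to $w$. It is on the opposite side from $u$, so (a) forces $u\to w'$. This gives a path of length at most $5$.

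For (c) and (d), first let $i\ge2$. Each $w\in L_{i-1}$ has an in-neighbor $u\in L_{i-2}$, and by (a) all of $L_{i+1}$ points to $u$. Hence $u\to w$ catches every entry of $S_i$ whose vertex in $L_i$ is an out-neighbor of $w$. The out-neighborhoods of the vertices $w\in L_{i-1}$ cover $L_i$. If $i$ is even, then $\alpha(B)$ of them suffice by Lemma~\ref{lem:cover}, and the arcs $u\to w$ are negative. If $i$ is odd, then $\beta(B)$ of them suffice, and each arc $u\to w$ is positive and catches $S_i^{w,-}$. In both cases~\eqref{eq:drop} gives the claim.

The slab $S_0$ has a single column. Finally, consider $S_1$. Every column of $L_2$ differs from $z$. By~\eqref{eq:root} and Lemma~\ref{lem:cover}, the slab is a union of at most $\beta(B)$ rectangles $S_1^{u,-}$ with $u\to z$. Each is caught by the positive arc $u\to z$.

In general, order the strong components of $B$ so that arcs between components go from later to earlier ones. Apply the construction to each component with more than one vertex, and give each remaining vertex a level of the right parity. Shift levels by even integers so that the components occupy increasing ranges, with an unused level between consecutive ranges. Then (a) holds, and every nonempty slab lies in one component.
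\end{proof}

Call an entry $(x,y)$ of $B$ \emph{far} if $|\lambda(x)-\lambda(y)|\ge3$. By (a), a far entry has the sign of $\lambda(x)-\lambda(y)$. Every other entry lies in exactly one slab. Its index is even if $\lambda(x)-\lambda(y)=1$, and odd if $\lambda(x)-\lambda(y)=-1$.

\section{Classes with small stars and large sign-rank}

\subsection{Sparse random matrices}

We use Warren's theorem~\cite{War68}: $M$ real polynomials of degree at most $\Delta$ in $v\le M$ variables have at most $(4e\Delta M/v)^v$ sign patterns without zeros. Applied to the entries of a product of an $N\times d$ and a $d\times N$ matrix, where $1\le d\le N/2$, it shows that at most $(11N)^{2Nd}$ sign matrices of size $N\times N$ have sign-rank at most $d$.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $N=\lfloor q^{m/2}\rfloor$ and $k=\lceil mq\ln q\rceil$. Choose the entries of an $N\times N$ sign matrix $A$ independently, each positive with probability $1/q$. By a union bound,
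\[
\Pr[\beta(A)>m]\le\frac{(N^2q^{-m})^{m+1}}{(m+1)!}\le\frac1{24},
\qquad
\Pr[\alpha(A)>k]\le\frac{(N^2e^{-k/q})^{k+1}}{(k+1)!}\le\frac1{24}.
\]
Put $d=\lfloor N/(4q\ln(11N))\rfloor$. If $d=0$, then $\sr(A)>d$ always. Otherwise $N\ge4q$. Since $q\ge2$, each particular matrix occurs with probability at most $(1-1/q)^{N^2}$, so
\[
\Pr[\sr(A)\le d]\le(11N)^{2Nd}e^{-N^2/q}\le e^{-N^2/(2q)}<\tfrac12 .
\]
Thus some $A$ has $\beta(A)\le m$, $\alpha(A)\le k$ and $\sr(A)\ge d+1$. By~\eqref{eq:stars}, it has $\smin\le m$ and $\smax\le k+m\le3mq\ln q$. The stated bound on the sign-rank follows from $N\ge q^{m/2}/2$ and $\ln(11N)\le2m\ln q$.
\end{proof}

\subsection{Projective spaces in characteristic two}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $q=2^r$. The rows of $A$ are the hyperplanes, the columns are the points, and an entry is positive when they are incident. Alon, Moran, and Yehudayoff~\cite{AMY16} proved that
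\[
\sr(A)\ge\frac{q^m-1}{q^{(m-1)/2}(q-1)}\ge q^{(m-1)/2}.
\]
In a star centered at $\mathbf 1$, each point lies outside a hyperplane containing all the others, so the points are linearly independent. They all lie in the hyperplane $x_0$, which is a linear subspace of dimension $m$. Hence $\smin\le s_{\mathbf 1}\le m$.

Represent hyperplanes and points by vectors $u,v\in\mathbb F_q^{m+1}$. The zero-one matrix of non-incidences is
\[
\langle u,v\rangle^{q-1}=\prod_{i=0}^{r-1}\ \sum_{j=0}^{m}u_j^{2^i}v_j^{2^i},
\]
so its rank over $\mathbb F_q$ is at most $(m+1)^r$. Given a star with any center, subtract the row $x_0$ of this matrix from the other rows of the star. On the columns of the star, the result is an identity matrix. Therefore $\smax\le(m+1)^r$.
\end{proof}

\section{A polynomial upper bound}

We use two elementary facts. First, if a rectangle is a union of rectangles, then its sign-rank is at most the sum of theirs: pad the realizing matrices with zeros and add them. Second, if rectangles $B_1,B_2,\dots$ have pairwise disjoint vertex sets, then one real matrix of rank at most $d=\max_i\sr(B_i)$ has the correct signs on all of them. To see this, realize each $B_i$ by inner products in the same space $\mathbb R^d$. The signs outside the $B_i$ are then arbitrary.

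For $k,\ell\ge1$, let $\sigma(k,\ell)$ be the supremum of the sign-rank over matrices with $\alpha\le k$ and $\beta\le\ell$. A matching of order two is also a co-matching of order two. A matrix without one has nested rows, so it is the sign of a difference $f(x)-g(y)$. Hence
\begin{equation}\label{eq:base}
\sigma(1,\ell)\le2,\qquad\sigma(k,1)\le2 .
\end{equation}

\begin{lemma}[Splitting]\label{lem:split}
Suppose that $\alpha(A)\le k$ and $\beta(A)\le\ell$, where $\ell\ge2$, and let $\tau=\sigma(k,\ell-1)$. For every rectangle $S$ and every vertex $p$ of $A$,
\[
\sr(S)\le\max\{\sr(S^{p,+}),\sr(S^{p,-})\}+k\tau+1 .
\]
\end{lemma}

\begin{proof}
Transposition preserves $\alpha$, $\beta$ and sign-rank, so assume that $p$ is a column. Let $X_+$ and $X_-$ be the sets of rows of $S$ that are positive and negative at $p$. Let $Y_-$ consist of the columns of $S$ that have a $+1$ in some row of $X_-$, and let $Y_+$ consist of the other columns of $S$.

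The rectangle $X_-\times Y_+$ is all negative. By Lemma~\ref{lem:cover}, there are at most $k$ rows in $X_-$ such that each column of $Y_-$ has a $+1$ in one of them. For such a row $x$, the negative arc $p\to x$ catches all of
\[
X_+\times\{y\in Y_-:A(x,y)=+1\}.
\]
By~\eqref{eq:drop}, it follows that $\sr(X_+\times Y_-)\le k\tau$. So there is a matrix $M'$ of rank at most $k\tau+1$ that has the correct signs on $X_-\times Y_+$ and $X_+\times Y_-$ and vanishes elsewhere.

The two remaining rectangles, $X_+\times Y_+\subseteq S^{p,+}$ and $X_-\times Y_-\subseteq S^{p,-}$, share no vertex. One matrix $M$ of rank at most $\max\{\sr(S^{p,+}),\sr(S^{p,-})\}$ has the correct signs on both. For large $W$, the matrix $M+WM'$ realizes $S$.
\end{proof}

\begin{proposition}\label{prop:poly}
For all $k,\ell\ge1$, we have $\sigma(k,\ell)\le2(3k^2\ell)^{\ell-1}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:base}, we may assume $k,\ell\ge2$. Let $A$ satisfy $\alpha(A)\le k$ and $\beta(A)\le\ell$, put $\tau=\sigma(k,\ell-1)\ge1$, and apply Lemma~\ref{lem:levels} to $A$. By part (c), every even slab has sign-rank at most $k\tau$.

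Let $S$ be a nonempty odd slab, and let $p_1,\dots,p_j$, with $j\le\ell$, be the vertices given by part (d). Split $S$ at $p_1$, split the positive part at $p_2$, and continue up to $p_{j-1}$. Each negative part, and also the last positive part, is contained in one of the rectangles $S^{p_i,-}$. Lemma~\ref{lem:split} therefore gives
\[
\sr(S)\le\sigma(k-1,\ell)+(\ell-1)(k\tau+1).
\]

The odd slabs have disjoint vertex sets, so a single matrix $M_1$ with this rank bound has the correct signs on all of them. Likewise, a matrix $M_0$ of rank at most $k\tau$ serves all even slabs. With $\delta=\lambda(x)-\lambda(y)$, define
\[
M(x,y)=M_1(x,y)+W(\delta+1)M_0(x,y)+W'(\delta^3-\delta).
\]
On odd slabs $\delta=-1$, and only the first term remains. On even slabs $\delta=1$, so the third term vanishes and the second determines the sign if $W$ is large. On far entries the third term has the correct sign, and it dominates if $W'$ is then chosen large. The matrices $\delta+1$ and $\delta^3-\delta$ have ranks at most $2$ and $4$, and rank is submultiplicative under entrywise products. Hence
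\begin{align*}
\sigma(k,\ell)&\le\sigma(k-1,\ell)+(\ell-1)(k\tau+1)+2k\tau+4\\
&\le\sigma(k-1,\ell)+3k\ell\,\sigma(k,\ell-1).
\end{align*}
Iterating in the first argument gives
\[
\sigma(k,\ell)\le2+3(k-1)k\ell\,\sigma(k,\ell-1)\le3k^2\ell\,\sigma(k,\ell-1).
\]
Induction on $\ell$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Choose a center $h$ with $s_h(A)\le m$, and negate the columns on which $h$ is negative. This changes neither the sign-rank nor $\smax$, and the new matrix has $s_{\mathbf 1}\le m$. By~\eqref{eq:stars}, Proposition~\ref{prop:poly} applies with $k=s+1$ and $\ell=m+1$.
\end{proof}

\section{An exponential upper bound}

\subsection{Chain covers and random arcs}

Call a real function $\varphi$ on the vertices of $A$ \emph{sound} if $A(x,y)=+1$ for every entry $(x,y)$ with $\varphi(x)>\varphi(y)$. We say that $\varphi$ \emph{covers} these entries. The sets covered by sound functions are exactly the edge sets of chain subgraphs.

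For a set $Z$ of entries, define its \emph{cost} $\ch(Z)$ as the least number of sound functions that together cover the positive entries of $Z$. Cost is monotone and subadditive. If $Z$ lies in a rectangle $B$, its cost is the same whether computed in $B$ or in $A$. Indeed, a sound function on $B$ extends to $A$ by giving very small values to the other rows and very large values to the other columns.

If $\varphi_1,\dots,\varphi_c$ are sound and cover all positive entries of $A$, we may take them integer-valued. The matrix $\sum_{i}(c+1)^{\varphi_i(x)-\varphi_i(y)}-(c+\tfrac12)$ then realizes $A$, so
\begin{equation}\label{eq:sr-ch}
\sr(A)\le\ch(A)+1 .
\end{equation}

From now on, fix a level function as in Lemma~\ref{lem:levels} for every nonempty rectangle.

\begin{lemma}[Gluing]\label{lem:glue}
If $B$ has slabs $S_i$ and $Z\subseteq B$, then $\ch(Z)\le1+3\max_i\ch(Z\cap S_i)$.
\end{lemma}

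\begin{proof}
The function equal to $\lambda-1$ on rows and to $\lambda$ on columns is sound on $B$ and covers all positive far entries. Now fix a residue class modulo $3$. For each nonempty slab $S_i$ with $i$ in this class, let $\varphi_i$ be a sound function on $S_i$, scaled to take values in $[0,1)$. Define $\varphi=i+\varphi_i$ on the vertices of $S_i$. If a row $x$ and a column $y$ belong to different slabs of the class and $\varphi(x)>\varphi(y)$, then $\lambda(x)\ge\lambda(y)+2$, and so $A(x,y)=+1$. Thus $\varphi$ is sound on the rectangle spanned by these slabs. It follows that $\max_i\ch(Z\cap S_i)$ functions suffice for each of the three classes.
\end{proof}

\begin{lemma}[Random arcs]\label{lem:arc}
For each nonempty slab $S_i$ of a rectangle $B$, there is a distribution $\mu_{B,i}$ on the arcs of $B$ such that the following hold.
\begin{enumerate}
\item[(a)] Each entry of $S_i$ is caught by an arc drawn from $\mu_{B,i}$ with probability at least $1/28$.
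\item[(b)] Suppose that, for each $i$ in some set of indices, $a_i$ is in the support of $\mu_{B,i}$ and $Z_i\subseteq B_{a_i}$ has cost at most $\gamma$. Then $\ch(\bigcup_iZ_i)\le1+57\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the minimax theorem to the matrix $S_i$. Either some distribution on its columns makes each row positive with probability at least $1/2$, or some distribution on its rows makes each column negative with probability at least $1/2$. In both cases we get a random vertex $u$ of $S_i$ with $\Pr[e\to u]\ge1/2$ for all $e\in S_i$. The same argument for $-S_i$ gives a random vertex $w$ with $\Pr[w\to e]\ge1/2$ for all $e\in S_i$.

Draw $u$ and $w$ independently, take a shortest path in $B$ from $u$ to $w$, and output a uniformly random arc of it. If $u=w$, output any arc of $S_i$. Given $e\in S_i$, with probability at least $1/4$ we have both $e\to u$ and $w\to e$. In that case the relation $e\to v$ holds at the first vertex $v$ of the path and fails at the last, so some arc of the path catches $e$. The path has at most $7$ arcs, which proves (a).

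By parts (a) and (b) of Lemma~\ref{lem:levels}, both ends of any arc $u'\to w'$ in the support have levels in $[i-7,i+8]$. If this arc catches an entry of $S_j$, then $\lambda(u')\le j+2$ and $j\le\lambda(w')+1$, so $|i-j|\le9$. Each slab therefore meets at most $19$ of the sets $Z_i$, and (b) follows from Lemma~\ref{lem:glue}.
\end{proof}

\paragraph{The induction.}
Put $D=2^{36}$. We prove $\ch(A)\le D^{\rho(A)}$ by induction on $\rho(A)$; the case $\rho=0$ is the empty matrix. For the rest of the section, fix $A$ with $\rho(A)=r\ge1$ and write $F=D^r$. The induction hypothesis says that, for $1\le t\le r$,
\begin{equation}\label{eq:IH}
\ch(B)\le D^{r-t}\qquad\text{for every rectangle $B$ with }\rho(B)\le r-t .
\end{equation}

\subsection{Special slabs}

For a set $P$ of vertices of $A$, the \emph{$P$-type} of an entry $e=(x,y)$ is the set $\{u\in P:e\to u\}$. It records the signs of $x$ on the columns of $P$ and the signs of $y$ on the rows of $P$. The next lemma says that, apart from a bounded number of slabs, a rectangle consists of a cheap part and a part with few types.

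\begin{lemma}[Special slabs]\label{lem:special}
Let $1\le t\le r$ and $n\ge1$. Let $P$ be a set of at most $n$ vertices of $A$, and put $b=8(2n)^t$. In every nonempty rectangle $B$ one can choose at most $b$ nonempty slabs, called \emph{special}, and a set $E_B\subseteq B$ with
\[
\ch(E_B)\le2^{t+2}D^{r-t},
\]
such that the entries of $B$ lying neither in $E_B$ nor in a special slab have at most $b^3$ different $P$-types.
\end{lemma}

\begin{proof}
Consider the pairs $(\Lambda,\pi)$, where $\Lambda\subseteq P$ consists of $t$ columns or of $t$ rows and $\pi\in\{\pm1\}^\Lambda$. If some vertex of $B$ on the side opposite to $\Lambda$ has pattern $\pi$ on $\Lambda$, mark the lowest and the highest level of such a vertex. At most $2(2n)^t=b/4$ levels are marked. Declare a nonempty slab $S_i$ special if one of $i-1,i,i+1,i+2$ is marked. There are at most $b$ special slabs.

A \emph{gap} is a maximal interval of unmarked integers. There are at most $b$ gaps, and every nonempty slab $S_i$ that is not special has $[i-1,i+2]$ inside one of them. Call a gap \emph{rich} if, for some $\Lambda$, the vertices of $B$ with levels in the gap realize all $2^t$ patterns on $\Lambda$. Let $E_B$ consist of the far entries and the non-special slabs in rich gaps.

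In a gap that is not rich, the Sauer--Shelah lemma allows at most $(n+1)^{t-1}\le b$ patterns of rows on the columns of $P$, and at most $b$ patterns of columns on the rows of $P$. Summing over the gaps gives at most $b^3$ types.

It remains to bound the cost. Let $S_i$ be a nonempty, non-special slab in a gap that is rich because of $\Lambda$. Suppose that $\Lambda$ consists of columns. Every pattern on $\Lambda$ occurs in the gap, and its lowest and highest levels are marked. So it also occurs at a level at most $i-2$ and at a level at least $i+3$. By Lemma~\ref{lem:levels}(a),
\begin{equation}\label{eq:both}
\parbox{0.82\textwidth}{every pattern on $\Lambda$ is realized both by a row that is negative on all columns of $S_i$ and by a row that is positive on all columns of $S_i$.}
\end{equation}
Split $S_i$ into $2^t$ rectangles $Q_\pi$ according to the pattern $\pi$ of the row on $\Lambda$, and fix $\pi$. For each $p\in\Lambda$, use~\eqref{eq:both} to choose a row $x_p$ whose pattern on $\Lambda$ is $\pi$ with the sign at $p$ reversed, and which equals $\pi(p)$ on all columns of $S_i$. Adding the pairs $(x_p,p)$ with $\pi(p)=-1$ to any matching in $Q_\pi$ gives a matching in $A$. Adding the pairs with $\pi(p)=+1$ to any co-matching in $Q_\pi$ gives a co-matching in $A$. (The rows and columns involved are distinct, because their sign patterns are.) Hence $\rho(Q_\pi)\le r-t$, and~\eqref{eq:IH} gives $\ch(S_i)\le2^tD^{r-t}$.

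If $\Lambda$ consists of rows, then~\eqref{eq:both} holds with rows and columns exchanged, and the same bound follows. By Lemma~\ref{lem:glue}, $\ch(E_B)\le1+3\cdot2^tD^{r-t}\le2^{t+2}D^{r-t}$.
\end{proof}

\subsection{Rounding outside a cheap set}

\begin{definition}[Few types]
For an integer $t\ge1$, let $\Few(t)$ be the following statement about $A$. For every set $P$ of at most $2^{2^t}$ vertices, there is a set $E$ of entries with $\ch(E)\le2^{-t}F$ such that the entries outside $E$ have at most $2^{4^t}$ different $P$-types.
\end{definition}

Call a set of entries \emph{$v$-definable} if there is a set $P$ of at most $v$ vertices such that membership depends only on the $P$-type. For example, the set of entries caught by one arc is $2$-definable.

\begin{lemma}[Rounding]\label{lem:round}
Let $t\ge1$, and assume $\Few(t')$ for all $t'\ge2t$. Let $U_1,\dots,U_K$ be random sets of entries whose possible values are all $v$-definable, where $16Kv\le2^{4^t}$. Then one can choose a possible value $W_i$ of each $U_i$, and a set $E$ with $\ch(E)\le2\cdot4^{-t}F$, such that every entry $e\notin E$ satisfies
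\[
|\{i:e\in W_i\}|\ \ge\ \sum_{i=1}^K\Pr[e\in U_i]-3\cdot4^t\sqrt K .
\]
\end{lemma}

\begin{proof}
At stage $j$ we keep, for each $i$, a list of $16^j$ possible values of $U_i$, with repetitions allowed. Let $g_j(e)$ be $16^{-j}$ times the total number of listed sets that contain $e$. Since $A$ is finite, for a large enough $J$ we can choose the lists at stage $J$ so that $g_J(e)\ge\sum_i\Pr[e\in U_i]-1$ for all $e$.

We pass from stage $j+1$ to stage $j$, for $j=J-1,\dots,0$. Membership in all the listed sets is determined by the type over a single set of at most
\[
16^{j+1}Kv\le2^{4^t+4j}\le2^{2^{2t+j}}
\]
vertices. By $\Few(2t+j)$, outside a set $E_j$ of cost at most $2^{-2t-j}F$ there are at most $2^V$ such types, where $V=4^{2t+j}$.

Cut each list into groups of $16$, and keep one uniformly random member of each group, independently. Then $g_j(e)$ has mean $g_{j+1}(e)$ and is a sum of $16^jK$ independent variables with values in $[0,16^{-j}]$. With $\delta_j=2^{-j}4^t\sqrt K$, Hoeffding's inequality gives
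\[
\Pr[g_j(e)<g_{j+1}(e)-\delta_j]\le\exp(-2\cdot16^j\delta_j^2/K)=\exp(-2V).
\]
This event depends on $e$ only through its type. By a union bound over the types, some choice avoids it for every $e\notin E_j$.

At stage $0$ each list consists of one set $W_i$. Take $E=\bigcup_jE_j$, whose cost is at most $2\cdot4^{-t}F$. Outside $E$, the total loss is at most $1+\sum_j\delta_j\le3\cdot4^t\sqrt K$.
\end{proof}

\subsection{Few types at every scale}

\begin{proposition}\label{prop:few}
$\Few(t)$ holds for every $t\ge10$.
\end{proposition}

\begin{proof}
Put $n=2^{2^t}$, and let $P$ be a set of at most $n$ vertices. If $t>r$, take $E=\varnothing$. Shattered sets have size at most $r$, so the number of $P$-types is at most $(n+1)^{2r}\le2^{2t(2^t+1)}\le2^{4^t}$.

Now let $10\le t\le r$, and assume the statement for all larger values of $t$. Put
\[
f=D^{r-t}\ge1,\qquad b=8(2n)^t,\qquad K=2^{16t},
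\]
and note that $\log_2b\le2t2^t$. For every nonempty rectangle $B$, fix special slabs and a set $E_B$ by applying Lemma~\ref{lem:special} with $P$ and $t$. The empty rectangle has no special slabs, and $E_\varnothing=\varnothing$.

For $0\le j\le t$, a \emph{tree of depth $j$} is built as follows. Its root is the rectangle $A$. Each node $B$ at depth less than $j$ has one child for each special slab $S_i$ of $B$, namely $B_a$ for some arc $a$ in the support of $\mu_{B,i}$. Such a tree has at most $2b^t$ nodes. A node at depth $j$ is exactly the set of entries caught by all $j$ arcs on its path from the root. By~\eqref{eq:drop}, it has $\rho\le r-j$. Also, the union of the nodes at depth $j$ is $4b^t$-definable, using the ends of all arcs chosen in the tree.

A tree of depth $t$ \emph{handles} an entry $e$ if either $e$ lies in a node at depth $t$, or $e$ lies in a node $B$ at smaller depth but in no special slab of $B$.

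\begin{claim}\label{cl:one}
For every tree of depth $t$, there is a set of cost at most $2^{7t}f$ outside which the handled entries have at most $2b^{t+3}$ different $P$-types.
\end{claim}

\begin{proof}
Define $Z(B)\subseteq B$ for each node $B$. At depth $t$, let $Z(B)=B$; its cost is at most $f$ by~\eqref{eq:IH}. At smaller depths, let $Z(B)$ be the union of $E_B$ and the sets $Z(B')$ over the children $B'$ of $B$. If all these sets $Z(B')$ have cost at most $\gamma$, then Lemmas~\ref{lem:arc}(b) and~\ref{lem:special} give
\[
\ch(Z(B))\le2^{t+2}f+1+57\gamma\le5\cdot2^tf+57\gamma .
\]
By induction, $\ch(Z(B))\le62^{t-j}2^tf$ at depth $j$. In particular, $\ch(Z(A))\le2^{7t}f$.

A handled entry outside $Z(A)$ lies in some node $B$, but neither in $E_B$ nor in a special slab of $B$. Each of the at most $2b^t$ nodes accounts for at most $b^3$ types of such entries.
\end{proof}

\begin{claim}\label{cl:many}
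There are $K$ trees of depth $t$ and a set $E'$ of cost at most $2t4^{-t}F$ such that every entry outside $E'$ is handled by one of the trees.
\end{claim}

\begin{proof}
We grow the $K$ trees together, one depth at a time. Suppose they have been built to depth $j<t$. Extend each tree at random, drawing an arc from $\mu_{B,i}$ for every special slab $S_i$ of every node $B$ at depth $j$. For each tree, the union of the new nodes is a random $4b^t$-definable set. Since $t\ge10$,
\[
\log_2(16K\cdot4b^t)\le6+16t+2t^22^t\le3t^22^t\le4^t .
\]
So Lemma~\ref{lem:round} applies to these $K$ random sets. Fix extensions that produce the values it selects. Let $E'$ be the union of the exceptional sets from all $t$ rounds.

Suppose that $e\notin E'$ is handled by none of the final trees. Let $N_j$ be the number of trees in which $e$ lies in a node at depth $j$. Then $N_0=K$ and $N_t=0$. Whenever $e$ lies in a node at depth $j<t$, it lies in a special slab of that node. By Lemma~\ref{lem:arc}(a), the random extension of that tree contains $e$ in a new node with probability at least $1/28$. Therefore
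\[
N_{j+1}\ge N_j/28-3\cdot4^t\sqrt K .
\]
Iterating and using $\sqrt K=256^t$, we get
\[
N_t\ge28^{-t}K-4\cdot4^t\sqrt K\ge\sqrt K\,(9^t-4^{t+1})>0,
\]
a contradiction.
\end{proof}

Let $E$ be the union of $E'$ and the $K$ sets that Claim~\ref{cl:one} provides for the trees of Claim~\ref{cl:many}. Since $f=2^{-36t}F$,
\[
\ch(E)\le2t4^{-t}F+2^{16t}\cdot2^{7t}\cdot2^{-36t}F\le(2t+1)4^{-t}F\le2^{-t}F .
\]
The entries outside $E$ have at most $2Kb^{t+3}$ different $P$-types, and
\[
\log_2(2Kb^{t+3})\le1+16t+2t(t+3)2^t\le3t^22^t\le4^t .
\]
This proves $\Few(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
We complete the induction step. Let $S_i$ be a nonempty slab of $A$. By Proposition~\ref{prop:few}, we may apply Lemma~\ref{lem:round} with $t=5$, $v=2$ and $K=2^{34}$, taking each random set to be $A_a$ with $a$ drawn from $\mu_{A,i}$. Since
\[
K/28>3\cdot4^5\sqrt K,
\]
the $K$ selected rectangles cover all of $S_i$ outside a set of cost at most $F/512$. By~\eqref{eq:drop} and~\eqref{eq:IH}, each of them has cost at most $F/D$. Hence $\ch(S_i)\le F/4+F/512$, and Lemma~\ref{lem:glue} gives
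\[
\ch(A)\le1+3\left(\frac F4+\frac F{512}\right)\le F=2^{36\rho(A)} .
\]
Finally, $\rho(A)\le2(\smax(A)+1)$ by~\eqref{eq:stars}, so the bound on sign-rank follows from~\eqref{eq:sr-ch}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFR85}
N.~Alon, P.~Frankl, and V.~R\"odl.
Geometrical realization of set systems and probabilistic communication complexity.
In \emph{FOCS}, pages 277--280, 1985.

\bibitem{AMY16}
N.~Alon, S.~Moran, and A.~Yehudayoff.
Sign rank versus VC dimension.
In \emph{COLT}, pages 47--80, 2016.

\bibitem{Atm22}
A.~Atminas.
Classes of graphs without star forests and related graphs.
\emph{Discrete Mathematics}, 345(12):113089, 2022.

\bibitem{BHHLT26}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Sign-rank, index, and list replicability: connections and separations.
arXiv:2606.18236, 2026.

\bibitem{For02}
J.~Forster.
A linear lower bound on the unbounded error probabilistic communication complexity.
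\emph{Journal of Computer and System Sciences}, 65(4):612--625, 2002.

\bibitem{Han24}
S.~Hanneke.
The star number and eluder dimension: elementary observations about the dimensions of disagreement.
In \emph{COLT}, pages 2308--2359, 2024.

\bibitem{HS26}
S.~Hanneke and A.~Shaeiri.
Shattering, stars, and thresholds.
arXiv:2612.37345, 2026.

\bibitem{HY15}
S.~Hanneke and L.~Yang.
Minimax analysis of active learning.
\emph{Journal of Machine Learning Research}, 16:3487--3602, 2015.

\bibitem{HHPTZ22}
H.~Hatami, P.~Hatami, W.~Pires, R.~Tao, and R.~Zhao.
Lower bound methods for sign-rank and their limitations.
In \emph{APPROX/RANDOM}, pages 22:1--22:24, 2022.

\bibitem{KN24}
F.~Klingelhoefer and A.~Newman.
Bounding the chromatic number of dense digraphs by arc neighborhoods.
\emph{Combinatorica}, 44, 2024.

\bibitem{LKFS22}
G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro.
Understanding the eluder dimension.
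In \emph{NeurIPS}, pages 23737--23750, 2022.

\bibitem{Li26}
S.~Li.
A note on matchings and co-matchings in bipartite graphs.
arXiv:2607.23928, 2026.

\bibitem{MM68}
F.~J. MacWilliams and H.~B. Mann.
On the $p$-rank of the design matrix of a difference set.
\emph{Information and Control}, 12:474--488, 1968.

\bibitem{MWW93}
J.~Matou\v{s}ek, E.~Welzl, and L.~Wernisch.
Discrepancy and approximations for bounded VC-dimension.
\emph{Combinatorica}, 13(4):455--466, 1993.

\bibitem{PS86}
R.~Paturi and J.~Simon.
Probabilistic communication complexity.
\emph{Journal of Computer and System Sciences}, 33(1):106--123, 1986.

\bibitem{War68}
H.~E. Warren.
Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\end{thebibliography}

\end{document}
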